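\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\mL}{\mathbf L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\Klin}{K_{\rm lin}}

\title{\bf Variance Reduced Cutting Planes: Algorithm, Lower Bound\\ and the Total Cost of Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malinovsky, Yi and Richt\'arik measure a federated method by its {\em total cost}: communication rounds plus $\delta$ times sample gradients per client. Up to logarithms, their method \alg{ProxSkip-VR} costs $\sqrt{L/\mu}+\delta(m+\kappa)$. Here $m$ is the local sample size, $L/\mu$ is the condition number of a local loss, and $\kappa$ is that of a single sample. We determine how far this can be lowered for linear models, the class on which the method was tested. If there are $n\ge\kappa$ samples in all and $m\ge\kappa^{1/3}$, the optimal cost among averaging protocols is $\min\{\sqrt{L/\mu},\kappa^{1/3}\}+\delta m$, up to logarithms and for every $\delta$.

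The upper bound comes from a general result: {\em cutting planes are compatible with accelerated variance reduction}. For any smooth strongly convex sum of convex losses, one method attains both a spectrum-dependent round count of conjugate gradient type and the $n+\sqrt{n\kappa}$ gradient count of \alg{Katyusha}. The lower bound on rounds loses no logarithm. It holds for logistic regression, against randomized protocols with unlimited local training.
\end{abstract}

\section{Introduction}

Training a model across many devices consumes two resources, communication and local computation. Much of the theory of federated learning counts only the first. Malinovsky, Yi and Richt\'arik \cite{MYR} charged for both. They showed that adding variance reduction (VR) to \alg{ProxSkip} \cite{ProxSkip} lowers the combined cost, and confirmed this on logistic regression. We ask how much lower that cost can go.

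\subsection{Formalism}

There are $M$ clients with $m$ samples each, and $n=Mm$. The goal is to find the minimizer $x_\star$ of
\[
f(x)=\frac1M\sum_{i=1}^M\phi_i(x),\qquad \phi_i(x)=\frac1m\sum_{j=1}^m\phi_{ij}(x),\qquad x\in\R^d .
\]
The function $f$ is $\mu$-strongly convex, each $\phi_i$ is $L$-smooth, and each $\phi_{ij}$ is convex and $L_{\max}$-smooth. We write $\kappa=L_{\max}/\mu$. In a {\em linear model},
\begin{equation}\label{eq:lin}
\phi_{ij}(x)=\ell_{ij}(a_{ij}^\top x)+\tfrac\mu2\|x\|^2,
\end{equation}
where $\ell_{ij}:\R\to\R$ is convex and $\gamma_{ij}$-smooth, and $\mu+\gamma_{ij}\|a_{ij}\|^2\le L_{\max}$. We put
\[
\Klin=\min\{\sqrt{L/\mu},\ \kappa^{1/3}\}.
\]
In one {\em round}, the server broadcasts one vector and receives the average of one vector per client. The symbols $\tilde\cO$ and $\tilde\Theta$ hide logarithmic factors, including those in the accuracy $\varepsilon$.

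\subsection{Total cost}

As in \cite{MYR}, a round costs $1$, a sample gradient costs $\delta$, clients work in parallel, and the server's arithmetic is not charged:
\[
\text{Cost}=\#\text{comms}+\delta\cdot\#\text{grads per client}.
\]
With its best minibatch size, the bound of \cite{MYR} for \alg{ProxSkip-VR} is
\begin{equation}\label{eq:psvr}
\tilde\cO\bigl(\sqrt{L/\mu}+\delta(m+\kappa)\bigr).
\end{equation}
Each term has a known remedy. Accelerated VR lowers the second, using very noisy gradients. Conjugate gradients and cutting planes can lower the first, using accurate ones. This raises a question:
\begin{quote}\em
Can one method use far fewer than $\sqrt{L/\mu}$ rounds while computing no more sample gradients than the best variance reduced methods?
\end{quote}
Section~\ref{sec:method} constructs such a method. Sections~\ref{sec:lower} and~\ref{sec:cost} show when its cost is optimal.

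\section{Three Lines of Earlier Work}

\begin{table}[t]
\centering\small
\caption{Complexity for linear models, up to logarithms. The last column omits one gradient per round. The lower bound assumes $M\ge2$ and $m\ge\Klin$.}
\label{tab}
\begin{tabular}{llll}
\hline
\bf Method & \bf Losses & \bf Rounds & \bf Gradients per client\\ \hline
\alg{ProxSkip} \cite{ProxSkip} & convex & $\sqrt{L/\mu}$ & $m\sqrt{L/\mu}$\\
\alg{ProxSkip-VR} \cite{MYR} & convex & $\sqrt{L/\mu}$ & $m+\kappa$\\
Minibatch \alg{Katyusha} \cite{AZ} & convex & $\sqrt{L/\mu}$ & $m(1+\sqrt{\kappa/n})$\\
Spectral methods \cite{AL,Liu} & quadratic & $\Klin$ & $m\Klin$\\
\alg{SoftCut-VR} (Theorem~\ref{thm:main}) & convex & $\Klin$ & $m\min\{\Klin,1+\sqrt{\kappa/n}\}$\\
Lower bound (Corollary~\ref{cor:cost}) & logistic & $\Klin$ & $m$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} compares the closest results. They belong to three lines of work.

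\subsection{Line 1: Local training and variance reduction}

\alg{ProxSkip} reached $\sqrt{L/\mu}$ rounds by local training. Hu and Huang \cite{HH} later showed that gradient noise need not increase this count. Minibatch \alg{Katyusha} \cite{AZ} has the same round count and uses $\tilde\cO(n+\sqrt{n\kappa})$ sample gradients in total. This gradient count is optimal for general finite sums, even when communication is free \cite{WS}. Hendrikx, Bach and Massouli\'e \cite{HBM} treat networks. All of these round bounds stop at a square root.

\subsection{Line 2: Spectral and cutting-plane methods}

On quadratics, conjugate gradients pay little for a few large eigenvalues \cite{AL}. Liu et al.\ \cite{Liu} obtain the exponent $1/3$ for quadratics under a trace bound. Karmarkar, O'Carroll and Sidford \cite{KOS} obtain the corresponding exponent for matrix games, from exact products with the whole data matrix. The center-of-gravity method \cite{Levin,Newman} needs $\tilde\cO(d)$ exact gradients. Cuts are combined with acceleration in \cite{BL,AllDim}.

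The usual way to use a noisy gradient as a cut is to enlarge the batch until the cut is valid, as in \cite{MOSZ}. In our setting, the standard variance bound then asks for about $\kappa$ samples in {\em every} round. Our method uses at most $\tilde\cO(\kappa)$ minibatch samples in {\em all} rounds together, beyond one per client and round.

\subsection{Line 3: Lower bounds}

The $\sqrt{L/\mu}$ round lower bounds of \cite{AS,HBM} impose span conditions, and they do not restrict the sample losses to the form \eqref{eq:lin}. For linear models, the trace of the Hessian is limited. One therefore needs a hard instance whose dimension is proportional to the number of rounds.

The randomized matrix-vector lower bounds we know in that regime lose logarithmic factors \cite{BHSW,Liu,WF}. The sharp ones \cite{DEM,Shamir} allow a much larger dimension. None of them includes local training. We use the hidden Haar matrix technique of \cite{DEM}, with products on both sides, and add a potential based on subharmonicity.

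\section{SoftCut-VR: A Variance Reduced Cutting-Plane Method}\label{sec:method}

\subsection{Standard assumptions}

Let $D_f(x,x')=f(x)-f(x')-\ip{\nabla f(x')}{x-x'}$, let $\|x\|_H^2=x^\top Hx$, and let $\log_+=\max\{\log,0\}$.

\begin{assumption}\label{as:1}
Each $\phi_{ij}$ is convex and $L_{\max}$-smooth, and $f$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Matrix smoothness]\label{as:2}
There is a matrix $\mL\succ0$ such that $2D_f(x,x')\le\|x-x'\|_{\mL}^2$ for all $x,x'$. The number $K\ge4$ satisfies
\begin{equation}\label{eq:K}
\sum_{i=1}^d\log_+\frac{\lambda_i(\mL)}{\mu K^2}\le K .
\end{equation}
\end{assumption}

The method is given $\mu$, $L_{\max}$ and $K$. It is not given $\mL$.

\subsection{Modelling the gradient estimators}

Set
\[
q=\min\Bigl\{\frac12,\frac{2+\sqrt{\kappa/n}}K\Bigr\},\qquad \tau=\Bigl\lceil\frac{18\kappa}{qK^2M}\Bigr\rceil ,
\]
and note that $qK\ge2$. A call to $\Diff(x,x')$ takes one round. Every client draws $\tau$ of its samples independently and uniformly, or takes all $m$ if $\tau\ge m$. The call returns the average of $\nabla\phi_{ij}(x)-\nabla\phi_{ij}(x')$ over the chosen samples.

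The estimator $\Med(x,x')$ is the median trick of Nemirovski and Yudin \cite{NY}. It makes $J$ independent calls to $\Diff(x,x')$. Around each result it forms the smallest ball containing more than half of the results. It returns the center of the smallest of these balls.

\begin{lemma}\label{lem:est}
Let $\sigma(x,x')^2=\frac19q\mu K^2\min\{D_f(x,x'),D_f(x',x)\}$.
\begin{itemize}
\item[(a)] $\Diff(x,x')$ has mean $\nabla f(x)-\nabla f(x')$ and variance at most $\sigma(x,x')^2$.
\item[(b)] Call $\Med(x,x')$ {\em bad} if it is farther than $6\sigma(x,x')$ from this mean. This has probability at most $e^{-J/8}$.
\item[(c)] For every batch size, $g=\nabla f(w)+\Diff(x,w)$ satisfies
\[
\E|\ip g{w-x_\star}|\le f(w)-f(x_\star)+2D_f(x_\star,w)+D_f(x_\star,x)+D_f(w,x).
\]
\end{itemize}
\end{lemma}

Part (a) is the usual second moment bound, of the kind on which \cite{MYR} is built. It is too weak to justify a cut. Part (c) is the reason the method works. Although the error in the direction of the solution can have a large variance, its {\em first} absolute moment is bounded by divergences that the analysis can pay for.

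\subsection{The method}

\begin{algorithm}[t]
\caption{One phase of \alg{SoftCut-VR}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} point $w_0$, its gradient $\nabla f(w_0)$, target $\Delta>0$
\STATE $c=\frac1{600}$, \ $T=2\cdot10^6K$, \ $s^2=\frac\Delta{256\mu K}$, \ $r=\frac s{2K}$, \ $\theta=\frac\Delta{32K}$
\STATE $y=w=w_0$, \ $H=I$, \ $\nu=$ density of $\mathcal N(w_0,s^2I)$
\LOOP
\STATE $z,\Sigma=$ mean and covariance of the density proportional to $\nu$
\STATE $x=\frac1Kz+(q-\frac1K)w+(1-q)y$, \quad $\bar g=\nabla f(w)+\Med(x,w)$
\REPEAT
\STATE $p=rH^{-1}\bar g/\|\bar g\|_{H^{-1}}$ (or $p=0$ if $\bar g=0$), \quad $v=\Med(x,x-p)$
\STATE if $\ip vp>\theta$, set $H\leftarrow H+vv^\top/\|v\|^2_{H^{-1}}$ \hfill $\diamond$ Dilation
\UNTIL{$\ip vp\le\theta$}
\STATE $\alpha=\Delta/(\Delta+\|\bar g\|_\Sigma)$, \quad $\eta=c\alpha/\Delta$ \hfill $\diamond$ Weight of this iteration \label{ln:weight}
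\STATE with probability $\alpha/T$, {\bf return} $w$
\STATE $g=\nabla f(w)+\Diff(x,w)$ \hfill $\diamond$ Fresh samples
\STATE $\nu\leftarrow\nu e^\psi$, where $\psi(u)=\eta\ip g{z-u}-\frac\eta4|\ip g{w-u}|$ \hfill $\diamond$ Soft cut
\STATE $y\leftarrow y+\alpha(1-q)(x-p-y)$
\STATE with probability $\alpha q$, set $w\leftarrow x$ and compute $\nabla f(w)$ \hfill $\diamond$ New anchor
\ENDLOOP
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, the server keeps a log-concave weight $\nu$ on candidate solutions. It never deletes a half-space. Instead it multiplies $\nu$ by $e^\psi$. The linear part of $\psi$ is unbiased. The absolute value removes mass, as a cut would, and Lemma~\ref{lem:est}(c) limits the harm this does to $x_\star$.

Several ingredients are borrowed. The coupling of $x,y,z,w$ and the random anchor $w$ come from \alg{Katyusha} and its loopless version \cite{AZ,KHR}. The update of $H$ is Shor's space dilation \cite{Shor}, used in the spirit of the ``smooth until proven guilty'' test in \cite{KOS}. For exponential weights with surrogate losses, see \cite{HEK}.

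\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<\varepsilon<1$ and $x_0\ne x_\star$. Put $N=\lceil\log_2(32\kappa^2/\varepsilon)\rceil$ and $J=\lceil C\log(KN)\rceil$, where $C$ is a large absolute constant. Starting from $x_0$, run $N$ phases, each from the output of the previous one, with targets $\Delta_k=2^{-k}\|\nabla f(x_0)\|^2/\mu$ for $k=1,\dots,N$. With probability at least $3/4$, the output satisfies $\|\hat x-x_\star\|^2\le\varepsilon\|x_0-x_\star\|^2$, and
\[
\#\text{\rm comms}=\cO(KNJ),\qquad
\#\text{\rm grads per client}=\cO\Bigl(\bigl(K+m\min\{K,1+\sqrt{\kappa/n}\}\bigr)NJ\Bigr).
\]
\end{theorem}

A guarantee in expectation follows. Abort a run that exceeds these budgets, and make $\cO(\log(2\kappa/\varepsilon))$ runs with accuracy $\varepsilon/(2\kappa^2)$. Among their outputs and $x_0$, keep the point with the smallest gradient. It is at most $\kappa$ times farther from $x_\star$ than the best candidate. Thus, with deterministic budgets that are larger by logarithmic factors,
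\begin{equation}\label{eq:goal}
\E\|\hat x-x_\star\|^2\le\varepsilon\|x_0-x_\star\|^2 .
\end{equation}

\subsection{Two examples}

\begin{corollary}[Few large eigenvalues]
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mL$, and put $\lambda_{d+1}=0$. For each $0\le k\le d$, Theorem~\ref{thm:main} holds with $K=\max\{4,\sqrt{\lambda_{k+1}/\mu},k\log(\lambda_1/\mu)\}$. In particular, $\tilde\cO(d)$ rounds and $\tilde\cO(d+m+m\sqrt{\kappa/n})$ gradients per client always suffice together.
\end{corollary}

Indeed, only the first $k$ terms of \eqref{eq:K} can be nonzero. For the last claim take $\mL=L_{\max}I$ and $k=d$.

\begin{corollary}[Linear models]\label{cor:lin}
For linear models, Theorem~\ref{thm:main} holds with $K=\max\{4,\Klin\}$.
\end{corollary}

If $K^2\ge L/\mu$, take $\mL=LI$. Otherwise $K^3\ge\kappa$, and we take $\mL=\mu I+A$ with $A=\frac1n\sum\gamma_{ij}a_{ij}a_{ij}^\top$. The left side of \eqref{eq:K} is then at most $\operatorname{tr}A/(\mu K^2)\le\kappa/K^2\le K$.

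\section{Local Training Cannot Save More Rounds}\label{sec:lower}

\subsection{Averaging protocols}

Let $A_i$ be the matrix with rows $a_{ij}^\top$, and let $x_0=0$. An {\em averaging protocol} is told $\mu$, all losses $\ell_{ij}$ and all local Gram matrices $A_iA_i^\top$. In each round it performs two operations, in either order:
\begin{itemize}
\item[(a)] {\bf Broadcast.} It chooses $x\in\R^d$ and learns $A_ix$ for every $i$.
\item[(b)] {\bf Aggregation.} It chooses $c_1,\dots,c_M\in\R^m$ and learns $\sum_iA_i^\top c_i$.
\end{itemize}
Its choices and its output are arbitrary measurable functions of what it has learned and of its own randomness. They need not lie in any span.

Local training is free in this model. Consider vectors $v+A_i^\top c$, where $v$ is a known combination of broadcast vectors and $c$ is known. The protocol can compute $A_i(v+A_i^\top c)$. Hence this family is closed under sample gradients of client $i$, linear combinations and exact local proximal steps. The model therefore contains \alg{ProxSkip}, \alg{ProxSkip-VR} with any subsampling estimator, and \alg{SoftCut-VR}. It does not contain protocols that encode raw features into messages in other ways.

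\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $M\ge2$, $R\ge1$, $m\ge25R$ and $L_{\max}\ge L>\mu$. Put
\[
\Lambda=\min\Bigl\{\frac{L-\mu}7,\frac{L_{\max}-\mu}{144R}\Bigr\}.
\]
For every averaging protocol with $R$ rounds there is a regularized logistic regression problem with these parameters, in dimension $16R+8$, such that $x_\star\ne0$ and
\[
\E\|\hat x-x_\star\|^2\ge\tfrac1{30}\exp\bigl(-20R\sqrt{\mu/\Lambda}\bigr)\|x_\star\|^2 .
\]
\end{theorem}

For $L\ge2\mu$ and $\varepsilon\le1/100$, solving this inequality for $R$ shows that \eqref{eq:goal} requires
\begin{equation}\label{eq:R}
R=\Omega\Bigl(\min\Bigl\{m,\ \sqrt{L/\mu}\,\log\tfrac1\varepsilon,\ \kappa^{1/3}\log^{2/3}\tfrac1\varepsilon\Bigr\}\Bigr).
\end{equation}

\section{The Total Cost of Linear Models}\label{sec:cost}

\begin{corollary}\label{cor:cost}
Let $M\ge2$, $L_{\max}\ge L\ge2\mu$, $m\ge\Klin$, $n\ge\kappa$ and $\varepsilon\le1/100$. Consider averaging protocols in which a client pays $\delta$ for each access to a sample. For every $\delta\ge0$, the least worst-case cost of achieving \eqref{eq:goal} on all linear models is
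\[
\tilde\Theta\bigl(\min\{\sqrt{L/\mu},\kappa^{1/3}\}+\delta m\bigr).
\]
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{cor:lin}, and \eqref{eq:R} gives $\Omega(\Klin)$ rounds. The bound on computation is standard. Use logistic losses whose features are $n$ distinct coordinate vectors, with a small common length and independent random signs. Each coordinate of $x_\star$ has the same size and carries the sign of its own feature. If every client reads at most $m/2$ samples, the expected squared error is at least $\|x_\star\|^2/2$.
\end{proof}

In this regime, the ratio of the bound \eqref{eq:psvr} to the optimal cost is, up to logarithms,
\[
\text{Cost ratio}(\delta)=\frac{\sqrt{L/\mu}+\delta(m+\kappa)}{\Klin+\delta m}.
\]
At $\delta=0$ it is at most $\kappa^{1/6}$, with equality when $L=L_{\max}$. As $\delta\to\infty$ it tends to $1+\kappa/m\le1+M$, with equality when $n=\kappa$. One method attains both gains, without knowing $\delta$.

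Two limitations remain. First, when $n<\kappa$, Theorem~\ref{thm:main} still matches the gradient count of \alg{Katyusha}, but we do not prove that this count is optimal within linear models. Second, \alg{SoftCut-VR} is a complexity result. Its constants are large, and the server computes exact moments of a log-concave density. These integrals involve only the span of the past cuts, but we have not analyzed their approximation.

\appendix
\part*{Appendix}

\section{Basic Facts}

\subsection{Bregman divergences}

We have $D_f(x,x')+D_f(x',x)=\ip{\nabla f(x)-\nabla f(x')}{x-x'}$. Convexity and smoothness give
\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(x')\|_{\mL^{-1}}^2\le2\min\{D_f(x,x'),D_f(x',x)\}.
\end{equation}
The same holds for $\phi_{ij}$ with $L_{\max}I$ in place of $\mL$. Define
\[
F(w)=f(w)-f(x_\star),\qquad G(w)=\ip{\nabla f(w)}{w-x_\star}=F(w)+D_f(x_\star,w).
\]
Strong convexity gives $\mu\|w-x_\star\|^2\le G(w)\le\|\nabla f(w)\|^2/\mu$.

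\subsection{Log-concave measures}\label{sec:lc}

Let $u$ have density proportional to $\exp(-\|u-w_0\|^2/(2s^2)-V(u))$, where $V$ is convex. By the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{Ledoux}, every $l$-Lipschitz function $h$ satisfies
\begin{equation}\label{eq:herbst}
\log\E e^{h(u)}\le\E h(u)+s^2l^2/2,\qquad \operatorname{Var}h(u)\le s^2l^2 .
\end{equation}
Linear images of $u$ are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|X|\ge t)\le e^{1-t}$ \cite[Section 5]{LV}. The density bound implies $\E|X+b|\ge1/4$ for every $b\in\R$.

\subsection{Averages over the unit circle}\label{sec:circle}

Let $\zeta$ be uniform on the unit circle. If $h$ is vector-valued and holomorphic near the closed unit disc, then $\log\|h\|$ is subharmonic, so $\E\log\|h(\zeta)\|\ge\log\|h(0)\|$. If $|b|<1$, then $\E\log|1-b\zeta|=0$.

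\section{Analysis of SoftCut-VR}

\subsection{Proof of Lemma~\ref{lem:est}}

(a) Unbiasedness is clear. By independence and \eqref{eq:coco}, the variance is at most
\[
\frac1{M\tau}\cdot\frac1n\sum_{i,j}\|\nabla\phi_{ij}(x)-\nabla\phi_{ij}(x')\|^2\le\frac{2L_{\max}}{M\tau}\min\{D_f(x,x'),D_f(x',x)\}\le\sigma(x,x')^2 .
\]

(b) Each result lies within $2\sigma$ of the mean with probability at least $3/4$. By Hoeffding's inequality, more than half do so, except with probability $e^{-J/8}$. In that case the selected ball has radius at most $4\sigma$ and contains one of these results.

(c) Every $\phi=\phi_{ij}$ satisfies the three-point identity
\[
\ip{\nabla\phi(x)-\nabla\phi(w)}{w-x_\star}=D_\phi(x_\star,x)-D_\phi(w,x)-D_\phi(x_\star,w).
\]
The three divergences are nonnegative, so their sum bounds the absolute value of the left side. Average over the samples and add $\ip{\nabla f(w)}{w-x_\star}=F(w)+D_f(x_\star,w)$. \qed

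\subsection{Lemma for dilations}

\begin{lemma}\label{lem:dil}
Until the first bad call, a phase makes at most $3K$ dilations and $\log\det H\le4K$. Until then, the inner loop also exits only with $P:=\ip{\nabla f(x)-\nabla f(x-p)}p\le2\theta$.
\end{lemma}

\begin{proof}
Let $\lambda=\mu K^2$, so that $\lambda r^2=\theta/32$. Let $v_0=\nabla f(x)-\nabla f(x-p)$ and $\hat P=\ip vp$. The smaller of the two divergences between $x$ and $x-p$ is at most $P/2$. Hence $\|v-v_0\|^2\le2q\lambda P\le\lambda P$. Since $\|p\|\le\|p\|_H\le r$, we get $|\hat P-P|\le\sqrt{\theta P/32}$. Thus $P>2\theta$ implies $\hat P\ge P/2>\theta$. This proves the last claim. It also shows that $P\le2\hat P$ at every dilation.

Let $\mathbf B$ be $\mL/\lambda$ with all eigenvalues below $1$ raised to $1$. By \eqref{eq:K}, $\log\det\mathbf B\le K$. By \eqref{eq:coco}, $\|v_0\|^2_{\mathbf B^{-1}}\le\lambda P$. At a dilation, therefore,
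\[
\|v\|^2_{\mathbf B^{-1}}\le4\lambda P\le8\lambda\hat P,\qquad
\|v\|^2_{H^{-1}}\ge\hat P^2/r^2\ge32\lambda\hat P .
\]
So each matrix $W$ added to $H$ has $\operatorname{tr}(\mathbf B^{-1}W)\le1/4$. Each dilation doubles $\det H$. After $j$ dilations we have $H\preceq\mathbf B+\sum W$, and thus $j\log2=\log\det H\le K+j/4$. This gives $j\le3K$.
\end{proof}

\subsection{Lemma for soft cuts}

\begin{lemma}\label{lem:cut}
For every value of $g$, the soft cut satisfies, with $\xi=g-\bar g$,
\[
\log\frac{\int\nu e^\psi}{\int\nu}\le-\frac\eta{32}\|\bar g\|_\Sigma+\frac{\eta s}4\|\xi\|+2\eta^2s^2\|\xi\|^2 .
\]
\end{lemma}

\begin{proof}
Let $u$ have density proportional to $\nu$. All earlier functions $\psi$ are concave, so Section~\ref{sec:lc} applies. Put $X=\eta\ip{\bar g}{z-u}$, $Y=\eta\ip\xi{z-u}$ and $b=\eta\ip g{w-z}$. Both $X$ and $Y$ have mean zero, and
\[
2\psi(u)\le h_1+h_2,\qquad h_1=2X-\tfrac12|X+b|,\qquad h_2=2Y+\tfrac12|Y| .
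\]
By Cauchy--Schwarz, $\log\E e^\psi\le\frac12\log\E e^{h_1}+\frac12\log\E e^{h_2}$. By \eqref{eq:herbst}, the second term is at most $\frac14\eta s\|\xi\|+\frac{25}{16}\eta^2s^2\|\xi\|^2$.

The standard deviation of $X$ is $\varrho=\eta\|\bar g\|_\Sigma\le c$, and $\E h_1\le-\varrho/8$. Let $W=h_1-\E h_1$, so that $|W|\le\frac52(|X|+\varrho)$. By the tail bound, $|W|$ is stochastically dominated by $\epsilon(2+E)$, where $\epsilon=\frac52\varrho$ and $E$ is a standard exponential variable. Since $\E W=0$ and $\epsilon\le0.1$,
\[
\E e^W-1\le\E\bigl[e^{|W|}-1-|W|\bigr]\le\frac{e^{2\epsilon}}{1-\epsilon}-1-3\epsilon\le6\epsilon^2 .
\]
Hence $\log\E e^{h_1}\le-\varrho/8+37.5\varrho^2\le-\varrho/16$.
\end{proof}

\subsection{Main lemma}

Number the iterations of a phase by $t=0,1,\dots$. Let $y_t,w_t,\nu_t$ be the values at the start of iteration $t$, and let $H_t$ be the matrix after its inner loop. Call iteration $t$ {\em clean} if it is reached and no call up to its end is bad. Let $\mathcal F_t$ be the history through line~\ref{ln:weight} of iteration $t$. For the analysis, we also carry out the remaining lines of the iteration in which the phase returns. Define the Lyapunov function
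\begin{align*}
\Psi_t&=\frac{cK}\Delta\bigl(F(y_t)+F(w_t)\bigr)+\frac{3c}{4q\Delta}D_f(x_\star,w_t)+\Gamma_t,\\
\Gamma_t&=\log\int\nu_t-\sum_{i<t}\Bigl(\psi_i(x_\star)-\frac{\eta_is}4\|g_i\|_{H_i^{-1}}\Bigr).
\end{align*}

\begin{lemma}\label{lem:main}
After $t$ clean iterations, $\Psi_0-\Psi_t\le2K+129KG(w_0)/\Delta$. If iteration $t$ is clean, then
\begin{equation}\label{eq:drift}
\E[\Psi_{t+1}\mid\mathcal F_t]-\Psi_t\le\eta_t\Bigl(\frac7{32}\Delta-\frac14G(w_t)\Bigr)-\frac c{32}.
\end{equation}
\end{lemma}

\begin{proof}
{\bf STEP 1 (Range of the Lyapunov function).} Let $t\ge1$ and $Q=\mathcal N(x_\star,s^2H_{t-1}^{-1})$. For $i<t$ we have $H_{t-1}\succeq H_i$, so
\[
\E_Q\psi_i\ge\psi_i(x_\star)-\tfrac14\eta_is\|g_i\|_{H_i^{-1}}.
\]
Jensen's inequality gives $\log\int\nu_t\ge\sum_{i<t}\E_Q\psi_i-\mathrm{KL}(Q\,\|\,\nu_0)$ on every sample path. Using $H_{t-1}\succeq I$ and Lemma~\ref{lem:dil},
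\[
-\Gamma_t\le\mathrm{KL}(Q\,\|\,\nu_0)\le\frac12\log\det H_{t-1}+\frac{\|w_0-x_\star\|^2}{2s^2}\le2K+\frac{128KG(w_0)}\Delta .
\]
Also $\Psi_t\ge\Gamma_t$ and $\Psi_0\le2cKG(w_0)/\Delta$. This proves the first claim.

For the second claim we drop the index $t$ and condition on $\mathcal F_t$. Then $\eta$, $p$ and $H$ are fixed, while $g$ is still unbiased. Write $\sigma=\sigma(x,w)$.

\smallskip\noindent{\bf STEP 2 (The iterates).} By convexity, the expected change of $\Psi-\Gamma$, divided by $\eta$, is at most
\begin{equation}\label{eq:s2}
K\bigl[F(x)-qF(w)-(1-q)F(y)\bigr]+K(1-q)\bigl[f(x-p)-f(x)\bigr]+\tfrac34\bigl[D_f(x_\star,x)-D_f(x_\star,w)\bigr].
\end{equation}
Lemma~\ref{lem:dil} and $\|\bar g-\nabla f(x)\|\le6\sigma$ give
\[
f(x-p)-f(x)\le-\ip{\nabla f(x)}p+P\le-r\|\bar g\|_{H^{-1}}+6r\sigma+2\theta .
\]
Since $q\le1/2$, the middle term of \eqref{eq:s2} is at most $-\frac s4\|\bar g\|_{H^{-1}}+3s\sigma+\frac\Delta{16}$.

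\smallskip\noindent{\bf STEP 3 (The cut at the solution).} The definition of $x$ can be written as
\[
z-x_\star=(x-x_\star)+(qK-1)(x-w)+K(1-q)(x-y).
\]
Taking the inner product with $\nabla f(x)$ gives
\[
\ip{\nabla f(x)}{z-x_\star}\ge K\bigl[F(x)-qF(w)-(1-q)F(y)\bigr]+F(w)+D_f(x_\star,x)+(qK-1)D_f(w,x).
\]
Now $-\E\psi(x_\star)/\eta=-\ip{\nabla f(x)}{z-x_\star}+\frac14\E|\ip g{w-x_\star}|$. Add this to \eqref{eq:s2} and apply Lemma~\ref{lem:est}(c). The terms in $D_f(x_\star,x)$ cancel, and the sum is at most
\begin{equation}\label{eq:s3}
-\tfrac34F(w)-\tfrac14D_f(x_\star,w)-\bigl(qK-\tfrac54\bigr)D_f(w,x)-\tfrac s4\|\bar g\|_{H^{-1}}+3s\sigma+\tfrac\Delta{16}.
\end{equation}

\smallskip\noindent{\bf STEP 4 (The rest of $\Gamma$).} For $\xi=g-\bar g$ we have $\E\|\xi\|^2\le37\sigma^2$ and $\E\|\xi\|\le7\sigma$. Also $\|g\|_{H^{-1}}\le\|\bar g\|_{H^{-1}}+\|\xi\|$ and $74\eta\le1/\Delta$. By Lemma~\ref{lem:cut}, the remaining expected change of $\Gamma$, divided by $\eta$, is at most
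\begin{equation}\label{eq:s4}
-\tfrac1{32}\|\bar g\|_\Sigma+\tfrac s4\|\bar g\|_{H^{-1}}+\tfrac72s\sigma+s^2\sigma^2/\Delta .
\end{equation}

\smallskip\noindent{\bf STEP 5 (Absorbing the variance).} We have $s^2\sigma^2/\Delta\le qKD_f(w,x)/2304$. By Young's inequality and $qK\ge2$,
\[
7s\sigma+\frac{s^2\sigma^2}\Delta\le\frac\Delta8+\frac{99s^2\sigma^2}\Delta\le\frac\Delta8+\Bigl(qK-\frac54\Bigr)D_f(w,x).
\]
So \eqref{eq:s3} and \eqref{eq:s4} add up to at most $-\frac14G(w)+\frac3{16}\Delta-\frac1{32}\|\bar g\|_\Sigma$. Multiplying by $\eta$ and using $\eta(\Delta+\|\bar g\|_\Sigma)=c$ gives \eqref{eq:drift}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

{\bf STEP 1 (One phase).} Let $\chi_t$ indicate that iteration $t$ is clean. It is $\mathcal F_t$-measurable and nonincreasing in $t$. Let $\mathcal E$ be the event that the phase returns before any bad call, and let $w_{\rm out}$ be its output. The return rule gives
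\[
\sum_t\E[\chi_t\alpha_t]=T\Pr(\mathcal E)\le T,\qquad
\sum_t\E[\chi_t\alpha_tG(w_t)]=T\,\E[G(w_{\rm out})1_{\mathcal E}].
\]
Multiply \eqref{eq:drift} by $\chi_t$ and sum over a finite horizon. There are finitely many clean histories up to that horizon, so all expectations exist. The sum telescopes, and the first claim of Lemma~\ref{lem:main} bounds it. Letting the horizon grow, we obtain
\[
\frac{cT}{4\Delta}\E[G(w_{\rm out})1_{\mathcal E}]+\frac c{32}\E\sum_t\chi_t\le2K+\frac{129KG(w_0)}\Delta+\frac{7cT}{32}.
\]
With the values of $c$ and $T$, this implies
\[
\E[G(w_{\rm out})1_{\mathcal E}]\le\Delta+\tfrac14G(w_0),\qquad \E\sum_t\chi_t=\cO\bigl(K+KG(w_0)/\Delta\bigr).
\]
The expected number of new anchors in clean iterations is at most $qT$.

\smallskip\noindent{\bf STEP 2 (All phases).} Stop the whole run at its first bad call. Let $G_k$ be the value of $G$ at the output of phase $k$, and let $G_k=0$ if the run has been stopped by then. We have $G_0=G(x_0)\le\Delta_0$ and $\E G_k\le\Delta_k+\frac14\E G_{k-1}$. By induction, $\E G_k\le2\Delta_k$.

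In expectation, the stopped run therefore has $\cO(KN)$ iterations and $\cO(qKN)$ new anchors. By Lemma~\ref{lem:dil}, it makes $\cO(KN)$ calls to $\Med$ in expectation. A bad call thus occurs with probability $\cO(KNe^{-J/8})\le1/16$. Moreover,
\[
\E G_N\le2^{1-N}\mu\kappa^2\|x_0-x_\star\|^2\le\frac{\varepsilon\mu}{16}\|x_0-x_\star\|^2 .
\]
Apply Markov's inequality, with failure probability $1/16$ each, to $G_N$, the number of iterations and the number of anchors. With probability at least $3/4$, the output is accurate, there are $\cO(KNJ)$ rounds, and each client computes $\cO(qKNm+KNJ\min\{\tau,m\})$ gradients.

\smallskip\noindent{\bf STEP 3 (Counting gradients).} The number $qK$ is within a constant factor of $\min\{K,1+\sqrt{\kappa/n}\}$. If $q=1/2$, then $K\min\{\tau,m\}\le2qKm$. Otherwise $(qK)^2\ge\kappa/n$, and so $K\tau\le K+18\kappa/(qKM)\le K+18qKm$. \qed

\section{Analysis of Averaging Protocols}

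The notation of this appendix is independent of Algorithm~\ref{alg}.

\subsection{Main lemma}

\begin{lemma}\label{lem:haar}
Let $Q\ge1$ and $k=2Q+2$, and let $U$ be a Haar unitary matrix of order $k$. Fix a unit vector $b$, a number $\rho\in(0,1)$ and an absolutely summable sequence $(c_j)$. Put $X=(I-\rho U)^{-1}b$ and $Y=\sum_{j\ge1}c_j(U^*)^jb$. Every estimate $\hat u$ based on $Q$ adaptive products with $U$ or $U^*$ satisfies
\[
\E\|\hat u-X-Y\|^2\ge e^{-2}\frac{\rho^{4Q+2}}{1-\rho^2}.
\]
\end{lemma}

\begin{proof}
{\bf STEP 1 (What is known after $t$ products).} Condition on the randomness of the algorithm. The known part of $U$ is a partial isometry $U_t$, with $U_0=0$. Let $\mathcal D_t=\ker U_t$ and $\mathcal R_t=\ker U_t^*$. Subtracting known parts, we may assume that each query is either $Uv$ for a unit $v\in\mathcal D_t$, or $U^*w$ for a unit $w\in\mathcal R_t$. A redundant query is replaced by any new one. In both cases $U_{t+1}=U_t+wv^*$, where $w=Uv$.

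By invariance of Haar measure and induction, $U-U_t$ is conditionally a uniform isometry from $\mathcal D_t$ onto $\mathcal R_t$. So each answer is uniform on the unit sphere of its space. In particular, the conditional law of $U_{t+1}$ is unchanged if $w$ is replaced by $\zeta w$, with $\zeta$ independent and uniform on the unit circle.

Let $\Pi_t$ be the orthogonal projection onto $\mathcal D_t$, and define
\[
N_t=(I-\rho U_t)^{-1},\qquad r_t=\Pi_tN_tb,\qquad S_t=\rho\,\Pi_tN_t|_{\mathcal R_t}:\mathcal R_t\to\mathcal D_t .
\]
For a unit $w\in\mathcal R_t$, the decomposition $N_tw=w+\rho U_tN_tw$ is orthogonal. Taking norms gives $\|S_tw\|^2=1-(1-\rho^2)\|N_tw\|^2$. Hence $S_t$ is a strict contraction. With $s=S_tw$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
r_{t+1}=(I-vv^*)\Bigl(r_t+\frac{v^*r_t}{1-v^*s}\,s\Bigr),\qquad
S_{t+1}=(I-vv^*)\Bigl(S_t+\frac{s\,v^*S_t}{1-v^*s}\Bigr)\Big|_{\mathcal R_{t+1}} .
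\end{equation}
All logarithms below are bounded above, so their expectations are defined.

\smallskip\noindent{\bf STEP 2 (The determinant).} Take determinants in orthonormal bases. By \eqref{eq:sm}, $S_{t+1}$ is the Schur complement of the entry $v^*s-1$ in $S_t-vw^*$. After replacing $w$ by $\zeta w$, we therefore have
\[
|\det S_{t+1}|=\frac{|\det(S_t-\bar\zeta vw^*)|}{|1-\zeta v^*s|}.
\]
By Section~\ref{sec:circle}, the average of its logarithm over $\zeta$ is at least $\log|\det S_t|$. Since $S_0=\rho I$,
\begin{equation}\label{eq:det}
\E\log|\det S_t|\ge k\log\rho .
\end{equation}

\smallskip\noindent{\bf STEP 3 (The residual).} Let $p=k-t$. We claim that, conditionally on the first $t$ products,
\begin{equation}\label{eq:res}
\E\log\|r_{t+1}\|^2\ge\log\|r_t\|^2-\frac2{p-2}\bigl(1-\log|\det S_t|\bigr).
\end{equation}
Suppose first that the query is $U^*w$, so that $v$ is uniform. Replace $s$ by $\zeta s$ in \eqref{eq:sm}. Then $r_{t+1}$ is holomorphic in $\zeta$, with value $(I-vv^*)r_t$ at $0$. The ratio $\|(I-vv^*)r_t\|^2/\|r_t\|^2$ has law $\mathrm{Beta}(p-1,1)$, whose expected logarithm is $-1/(p-1)$. Since $|\det S_t|\le1$, this proves \eqref{eq:res}.

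Suppose next that the query is $Uv$, so that $w$ is uniform. Let $P$ be the orthogonal projection onto a fixed $(p-2)$-dimensional subspace of $\mathcal D_t$ orthogonal to $v$ and $r_t$. After the same replacement, $(1-\zeta v^*s)r_{t+1}$ is affine in $\zeta$, and its $P$-component is $\zeta(v^*r_t)Ps$. Deleting the factor $\zeta$ from this component does not change the norm on the unit circle. By Section~\ref{sec:circle}, the average of $\log\|r_{t+1}\|^2$ over $\zeta$ is thus at least
\[
\log\bigl(\|(I-vv^*)r_t\|^2+|v^*r_t|^2\|Ps\|^2\bigr)\ge\log\|r_t\|^2+\log\|PS_tw\|^2 .
\]
In a suitable basis, $\|PS_tw\|^2=\sum_{i\le p-2}\tau_i^2|w_i|^2$, where the $\tau_i$ are singular values of $PS_t$. Interlacing and $\|S_t\|\le1$ give $\prod_i\tau_i\ge|\det S_t|$. The sum $W=\sum_{i\le p-2}|w_i|^2$ has law $\mathrm{Beta}(p-2,2)$, so $\E\log W\ge-2/(p-2)$. By concavity,
\[
\log\|PS_tw\|^2\ge\log W+\sum_{i\le p-2}\frac{|w_i|^2}W\log\tau_i^2 .
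\]
Each weight $|w_i|^2/W$ has mean $1/(p-2)$, and \eqref{eq:res} follows.

For $t<Q$ we have $p-2\ge k/2$. Sum \eqref{eq:res} over $t$, using \eqref{eq:det} and $r_0=b$. This gives $\E\log\|r_Q\|^2\ge-2+4Q\log\rho$. By Jensen's inequality, $\E\|r_Q\|^2\ge e^{-2}\rho^{4Q}$.

\smallskip\noindent{\bf STEP 4 (From the residual to the error).} Condition on all $Q$ products. The law of $U$ is that of $U_Q+\zeta(U-U_Q)$. Under this substitution, $X$ is a power series in $\zeta$ with constant term $X_Q=N_Qb$, while $Y$ is a power series in $\bar\zeta$. So $\E X=X_Q$, and Parseval's identity gives
\[
\E\|\hat u-X-Y\|^2\ge\E\|X-X_Q\|^2=\E\|X\|^2-\|X_Q\|^2 .
\]
Taking norms in $X-b=\rho UX$ and $X_Q-b=\rho U_QX_Q$ gives
\[
(1-\rho^2)\|X\|^2=2\operatorname{Re}b^*X-1,\qquad
(1-\rho^2)\|X_Q\|^2+\rho^2\|r_Q\|^2=2\operatorname{Re}b^*X_Q-1 .
\]
Hence $\E\|X\|^2-\|X_Q\|^2=\rho^2\|r_Q\|^2/(1-\rho^2)$. Now remove the conditioning and use Step 3.
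\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

{\bf STEP 1 (A quadratic problem).} Let $Q=2R$ and $k=4R+2$. Identify $\R^{4k}$ with pairs $x=(u,v)\in\C^k\times\C^k$. Define real $2k\times4k$ matrices by $B_1x=u-v$ and $B_2x=Uu-v$. Both satisfy $B_gB_g^\top=2I$. Let $b=e_1$, and let $x_U=(u,v)$ minimize
\begin{equation}\label{eq:quad}
\tfrac\mu2\|x\|^2+\tfrac\Lambda2\bigl(\|B_1x\|^2+\|B_2x\|^2\bigr)-\Lambda e_1^\top B_1x .
\end{equation}
This is the two-client chain of \cite{AS}, with the shift replaced by $U$. Choose $\beta\in(0,1)$ with $\beta+1/\beta=2+\mu/\Lambda$. The optimality conditions are
\[
(\beta+1/\beta)u-(I+U^*)v=b,\qquad(\beta+1/\beta)v-(I+U)u=-b .
\]
With $a=\beta/(1+\beta)$, substitution shows that their solution is
\[
u=a\sum_{j\ge0}\beta^{2j}U^jb-a\sum_{j\ge1}\beta^{2j-1}U^{-j}b,\qquad
v=a\sum_{j\ge1}\beta^{2j-1}U^jb-a\sum_{j\ge0}\beta^{2j}U^{-j}b .
\]
Since $\E U^j=0$ for $j\ne0$, we have $\E\|x_U\|^2=2a^2/(1-\beta^2)$. Apply Lemma~\ref{lem:haar} to $u/a$ with $\rho=\beta^2$. Every estimate $\tilde x$ based on $Q$ products then satisfies
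\begin{equation}\label{eq:qlb}
\frac{\E\|\tilde x-x_U\|^2}{\E\|x_U\|^2}\ge\frac{\beta^{16R+4}}{2e^2(1+\beta^2)}\ge\frac1{4e^2}\exp\bigl(-20R\sqrt{\mu/\Lambda}\bigr).
\end{equation}
The last step uses $\log(1/\beta)\le\sqrt{\mu/\Lambda}$, which follows from $2\cosh t\ge2+t^2$.

\smallskip\noindent{\bf STEP 2 (The data).} Split the clients into two groups of sizes $M_1,M_2\ge M/3$. Put
\[
\Lambda_g=\Lambda M/M_g\le3\Lambda,\qquad h=\lfloor(m-1)/(4k)\rfloor .
\]
Since $m\ge25R\ge4k+1$, we have $h\ge1$ and $m\le8kh$. A client in group $g$ stores each row of $\sqrt{2m\Lambda_g/h}\,B_g$ exactly $h$ times with label $+1$ and $h$ times with label $-1$. One client in group $1$ also stores $2n\Lambda t$ times the first row of $B_1$, with label $+1$, where $t>0$ is small. All remaining features are zero.

The second derivative of the logistic loss is largest at $0$, where it equals $1/4$. Apart from the extra sample, each sample loss is therefore smooth with constant $\mu+m\Lambda_g/h\le\mu+144R\Lambda$. Likewise, each local loss is smooth with constant $\mu+2\Lambda_g\le\mu+6\Lambda$. For small $t$, the whole instance respects the constants $L_{\max}$ and $L$.

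The labels and the local Gram matrices do not depend on $U$. A broadcast can be simulated by one product with $U$, and an aggregation by one product with $U^*$. So \eqref{eq:qlb} applies to $\tilde x=\hat x/t$.

\smallskip\noindent{\bf STEP 3 (Passing to the logistic loss).} We have $\nabla f(0)=-t\Lambda B_1^\top e_1\ne0$. The Hessian $\nabla^2f(0)$ differs from that of \eqref{eq:quad} by $\cO(t^2)$. The third derivatives of $f$ are bounded uniformly in $U$ and $t\le1$. Hence $\nabla f(tx_U)=\cO(t^2)$, and strong convexity gives $\|x_\star/t-x_U\|=\cO(t)$ uniformly in $U$. Since $4e^2<30$, inequality \eqref{eq:qlb} and Minkowski's inequality give, for small enough $t$,
\[
\E\|\hat x-x_\star\|^2\ge\tfrac1{30}\exp\bigl(-20R\sqrt{\mu/\Lambda}\bigr)\,\E\|x_\star\|^2 .
\]
These expectations include the choice of $U$. The inequality therefore holds for at least one fixed $U$. \qed

\end{document}
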